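# Linear Convergence of $\ell^1$-Regularization Without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $\ell^1$-Tikhonov regularization with a parameter proportional to the noise level, linear convergence requires a range condition, and hence a sparse solution. We ask whether the residual method can recover infinitely many non-zero coefficients from incomplete data at a linear rate, and answer the question for ideal low-pass filters on $\ell^2(\mathbb Z^d)$. This is possible if and only if $d=1$ and the cut-off frequency differs from $\pi/2$. In that case all sufficiently separated spike trains are recovered with a constant independent of the number of spikes, and we find the exact order of this constant in the super-resolution factor. For solutions that are separated outside a finite set, linear convergence is equivalent to a null space condition. For the cut-off $\pi/2$, and for cubes and strictly convex pass bands in dimension $d\ge2$, the range condition is necessary.

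**Key words.** $\ell^1$-Regularization, Residual Method, Convergence Rates, Super-Resolution, Minimal Extrapolation.

**AMS subject classifications.** 65J20; 42A16; 94A12

## 1 Introduction

Suppose that a linear equation $\mathbf Ax=y^\dagger$ is to be solved in a sequence space $\ell^2$ from data $y$ with $\|y-y^\dagger\|\le\delta$. The *residual method* approximates the solution $x^\dagger$ by a minimizer $x^\delta$ of

$$\mathrm R(x):=\|x\|_{\ell^1}\to\min\qquad\text{subject to }\|\mathbf Ax-y\|\le\delta. \tag{1.1}$$

Grasmair, Haltmeier and Scherzer [7] prove the linear rate $\|x^\delta-x^\dagger\|=O(\delta)$ under an injectivity assumption and the *range condition*

$$\operatorname{ran}(\mathbf A^*)\cap\partial\mathrm R(x^\dagger)\neq\emptyset. \tag{1.2}$$

They also show that these assumptions are necessary for linear convergence of Tikhonov regularization with $\alpha=C\delta$. For the residual method they obtain the converse only in finite dimensions.

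In infinite dimensions, (1.2) forces $x^\dagger$ to have finite support. This raises the question whether (1.1) can converge linearly to a solution that is *not sparse*. It trivially does if $\mathbf A$ has a bounded inverse. The question is of interest when $\mathbf A$ has a large kernel, so that the penalty must supply the missing information. The theory for non-sparse solutions in [2, 5, 10] provides sublinear rates.

We answer the question for the ideal low-pass filter on $\mathbb Z^d$, whose pass band is a cube $[-\Omega,\Omega]^d$ or a strictly convex body. There are two cases.

*The case $d=1$, $\Omega\ne\pi/2$*: The residual method converges linearly for every $x^\dagger\in\ell^2$ whose spikes are a large fixed multiple of $1/\Omega$ apart, with a constant depending only on $\Omega$. Clusters of equal sign are also allowed (Theorem 3.6). If finitely many arbitrary spikes are added, linear convergence is equivalent to a null space condition (Theorem 4.9).

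*The case $d\ge2$, or $d=1$ and $\Omega=\pi/2$*: Linear convergence is equivalent to (1.2). The best constant tends to infinity with the number of spikes, however they are placed (Theorem 4.5).

The closest earlier results concern super-resolution. Donoho [4] bounded the $\ell^2$ modulus of continuity on classes of infinite spike trains, but gave no tractable method. For convex methods on a periodic grid of $N$ points, Candès and Fernandez-Granda [3] and Morgenshtern and Candès [11] bound the $\ell^1$ norm of the error by the $\ell^1$ norm of the noise. Converting these bounds to $\ell^2$ costs a factor $\sqrt N$. The bound in [7] contains the norm of a source element, which is at least $\sqrt s$ for $s$ spikes. Proposition 5.3 removes both factors. Our separation constants, however, are much larger than those in [3, 11], and we do not compute them.

The dichotomy reflects a property of Beurling's minimal extrapolation [1]. An inequality of Wiener states that $\|x\|\le C\|\mathbf Ax\|$ for non-negative $x$, in every dimension and for every cut-off (see [13, 6]). We show that it extends to all signed $\ell^1$-minimal sequences exactly in the first case above (Corollary 5.1).

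The value $\pi/2$ arises as follows. The component of a band-limited sequence $|q|\le1$ at the cut-off frequency has amplitude at most $4/3$, except for $\Omega=\pi/2$, where it can reach $\sqrt2$. The critical amplitude is $\sqrt2$, the ratio of the $L^2$ norms of a Hardy space function and its real part.

## 2 Notational Preliminaries

Let $X$ be the real space $\ell^2(\mathbb Z^d)$ with unit vectors $\phi_k$, and let $\pi_B$ be the restriction to $B\subset\mathbb Z^d$. Products and inequalities of sequences are understood entrywise. Thus $\partial\mathrm R(x)$ consists of all $q\in X$ with $|q|\le1$ and $qx=|x|$.

We write $\hat x(\omega)=\sum_kx_ke^{-i\langle\omega,k\rangle}$. The spectrum $\operatorname{spec}u$ of a bounded sequence or function is the support of the distribution $\hat u$. For bounded sequences $u,v$ and $\psi\in\ell^1$ one has, modulo $2\pi$,

$$\operatorname{spec}(uv)\subset\operatorname{spec}u+\operatorname{spec}v,\qquad \operatorname{spec}(\psi*u)\subset\operatorname{spec}\psi\cap\operatorname{spec}u.$$

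The *pass band* $E=-E\subset(-\pi,\pi)^d$ is a compact convex set with non-empty interior. We assume that it is either a cube $[-\Omega,\Omega]^d$ or strictly convex. Let $Y:=\{x\in X:\operatorname{spec}x\subset E\}$, and let $\mathbf A\colon X\to Y$ be the orthogonal projection. A non-zero trigonometric polynomial cannot vanish on $E$, so $\mathbf A$ is injective on sparse, that is, finitely supported, sequences.

**Definition 2.1.** For $x^\dagger\in X$ let

$$c(x^\dagger):=\limsup_{\delta\to0}\ \sup\frac{\|x^\delta-x^\dagger\|}{\delta},\qquad \rho(x^\dagger):=\inf\{\|q\|:q\in Y\cap\partial\mathrm R(x^\dagger)\}.$$

The supremum is over all $y\in Y$ with $\|y-\mathbf Ax^\dagger\|\le\delta$ and all solutions $x^\delta$ of (1.1). The residual method *converges linearly* at $x^\dagger$ if $c(x^\dagger)<\infty$.

The range condition states that $\rho(x^\dagger)<\infty$. Clearly $\rho(x)^2\ge|\operatorname{supp}x|$. Passing to weak limits of subgradients shows that $\rho$ is lower semi-continuous.

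Problem (1.1) is solvable for $y\in Y$ and $\delta>0$, since $\mathbf A(\ell^1)$ is dense in $Y$ and $\mathrm R$ has weakly compact sublevel sets. In our setting, [7, Propositions 2.2 and 3.12] give the following.

**Proposition 2.2.** *Every non-zero solution $x$ of (1.1) satisfies*

$$y-\mathbf Ax=\delta\,q/\|q\|\qquad\text{for some }q\in Y\cap\partial\mathrm R(x), \tag{2.1}$$

*and thus minimizes $\frac12\|\mathbf A\cdot-\,y\|^2+(\delta/\|q\|)\mathrm R$. Moreover, $\rho(x^\dagger)<\infty$ implies $c(x^\dagger)<\infty$.*

For $d=1$ and $E=[-\Omega,\Omega]$, let $\mathcal Q$ be the set of all real sequences with $|q|\le1$ and $\operatorname{spec}q\subset E$. It is compact under entrywise convergence. We call $x$ *certified* if $qx=|x|$ for some $q\in\mathcal Q$. Every solution of (1.1) is certified. Since closed arcs are sets of spectral synthesis [12, Section 7.2],

$$\sum_kq_kv_k=0\qquad\text{for }q\in\mathcal Q,\ v\in\ker(\mathbf A)\cap\ell^1. \tag{2.2}$$

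Finally, $F_\kappa(t):=(1-\cos\kappa t)/(\pi\kappa t^2)\ge0$ denotes the Fejér kernel. For $0<\kappa<\pi$, both this function and its restriction to $\mathbb Z$ have Fourier transform $(1-|\omega|/\kappa)_+$.

## 3 Non-Sparse Regularization

Throughout this section, $d=1$ and $\Omega\neq\pi/2$.

**Definition 3.1.** A real sequence is *$(n,\Delta)$-regular* if every half-open interval of length $\Delta$ contains at most $n$ points of its support, and the entries at these points have the same sign.

For $n=1$ this says only that the support is $\Delta$-separated. The following interpolation result is proved in the Appendix.

**Lemma 3.2.** *For every $n\ge1$ there exist $\Delta_n>0$ and $0<a_n\le1/4$, independent of $\Omega$, with the following property. If $u$ is $(n,\Delta_n/\Omega)$-regular with support $B$, then there are a complex sequence $G$ and a real sequence $q_0$ such that*

$$\operatorname{spec}(G-1)\subset[-\Omega/4,-a_n\Omega],\quad |G|^2\le1.02,\quad G=0\text{ on }B,\quad |G|\ge(a_n\Omega)^n\text{ off }B,$$

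$$\operatorname{spec}q_0\subset[-\Omega/4,\Omega/4],\quad|q_0|\le1,\quad q_0=\operatorname{sign}u\text{ on }B.$$

From now on, *$n$-regular* means $(n,\Delta_n/\Omega)$-regular. The assumption $\Omega\ne\pi/2$ enters through the next lemma.

**Lemma 3.3.** *Let $0<\varepsilon\le|\sin2\Omega|/4000$. For every $q\in\mathcal Q$ there is a complex sequence $q_+$ with*

$$|q_+|\le1.34,\qquad\operatorname{spec}q_+\subset[\Omega/2,\Omega],\qquad\operatorname{spec}(q-\operatorname{Re}q_+)\subset[-\Omega+\varepsilon,\Omega-\varepsilon].$$

*Proof.* Put $\kappa:=|\sin2\Omega|/4\le\frac12\min\{\Omega,\pi-\Omega\}$ and

$$\psi:=\frac{\kappa F_\kappa-\varepsilon F_\varepsilon}{\kappa-\varepsilon},\qquad q_+:=2\,(\psi e^{i\Omega\,\cdot})*q.$$

The function $\hat\psi$ equals $1$ on $[-\varepsilon,\varepsilon]$ and vanishes outside $[-\kappa,\kappa]$. This gives both spectral inclusions.

For the bound we use

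$$18|\cos t|\le12+7\cos2t-\cos4t.$$

Indeed, with $r=|\cos t|$, the difference of the two sides is $2(2r-1)^2(1-r)(2+r)$. Both $2\Omega$ and $4\Omega$ have distance at least $\kappa$ from $2\pi\mathbb Z$. Therefore $\sum_kF_\kappa(k)|\cos(\Omega k+\theta)|\le2/3$ for every $\theta$. As $q$ is real and $\varepsilon\le\kappa/1000$,

$$|q_+|\le2\max_\theta\sum_k|\psi_k|\,|\cos(\Omega k+\theta)|\le2\,\frac{2\kappa/3+\varepsilon}{\kappa-\varepsilon}\le1.34.\qquad\square$$

We call $h\in X$ *$n$-admissible* if there exists $q\in\mathcal Q$ such that the restriction of $h$ to $B:=\{k:q_kh_k\ne|h_k|\}$ is $n$-regular. Set

$$\varepsilon:=\min\{a_n\Omega,\ |\sin2\Omega|/4000\},\qquad\gamma:=(a_n\Omega)^{2n}/100.$$

For square summable $u$, define $(\Phi u)(t):=\sum_kF_\varepsilon(t-k)u_k$, $t\in\mathbb R$. Its Fourier transform is $(1-|\omega|/\varepsilon)_+\hat u(\omega)$. Plancherel's theorem and the positivity of $F_\varepsilon$ give

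$$\|\Phi u\|_{L^2}\le\|u\|,\qquad|\Phi u|\le\Phi|u|,\qquad\|\Phi|u|\|_{L^2}^2\ge\|F_\varepsilon\|_{L^2}^2\|u\|^2=\frac{\varepsilon}{3\pi}\|u\|^2. \tag{3.1}$$

The last estimate is the device behind Wiener's inequality [13].

**Lemma 3.4.** *Let $h$ be $n$-admissible. There are a real sequence $p$ and a complex sequence $Z$, both bounded by $3$, such that*

$$ph\ge\gamma|h|,\qquad|Zh|\le1.4\,ph, \tag{3.2}$$

*and, for every $v\in\ker(\mathbf A)$,*

$$\operatorname{spec}\Phi(Zv)\subset[-\varepsilon,0],\qquad\operatorname{Re}\Phi(Zv)=\Phi(pv). \tag{3.3}$$

*Proof.* Apply Lemma 3.2 to $\pi_Bh$ and Lemma 3.3 to $q$, and define

$$p:=q+\bigl(1+\gamma-0.98\,|G|^2\bigr)q_0,\qquad Z:=q_+G^2.$$

The factor in parentheses lies in $[0,1+\gamma]$. On $B$ we have $Z=0$ and $ph\ge-|h|+(1+\gamma)|h|$. Off $B$ we have $qh=|h|$ and $\gamma\le|G|^2/100$, so

$$ph\ge(0.98\,|G|^2-\gamma)|h|\ge0.97\,|G|^2|h|.$$

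Since $|Z|\le1.34\,|G|^2$, this proves (3.2).

The spectrum of $G^2-1$ lies in $[-\Omega/2,-\varepsilon]$, so that of $Z-q_+$ lies in $[0,\Omega-\varepsilon]$. The spectrum of $p-q$ lies in $[-\Omega/2,\Omega/2]$. Hence

$$\operatorname{spec}Z\subset[0,\Omega],\qquad\operatorname{spec}(p-\operatorname{Re}Z)\subset[-\Omega+\varepsilon,\Omega-\varepsilon].$$

If $\mathbf Av=0$, then $\operatorname{spec}v\subset[\Omega,2\pi-\Omega]$. Thus $Zv$ has spectrum in $[\Omega,2\pi]$, and $(p-\operatorname{Re}Z)v$ has spectrum in $[\varepsilon,2\pi-\varepsilon]$. This yields (3.3). □

We now use a sector argument for analytic functions, of the kind familiar from the Helson–Szegő theorem [9].

**Proposition 3.5.** *There is a constant $C_n$, depending only on $n$, such that every $n$-admissible $h$ satisfies*

$$\|h\|\le c_{n,\Omega}\|\mathbf Ah\|,\qquad c_{n,\Omega}:=C_n\,\Omega^{-2n}\,|\sin2\Omega|^{-1/2}.$$

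*Proof.* Let $v:=h-\mathbf Ah$ and $U:=\Phi(Zv)$. By (3.3), the spectrum of $U$ is one-sided, so $\int U^2=0$. Consequently

$$\|U\|_{L^2}=\sqrt2\,\|\operatorname{Re}U\|_{L^2}=\sqrt2\,\|\Phi(pv)\|_{L^2}.$$

With (3.1) and (3.2) we obtain

$$\begin{aligned}\sqrt2\,\|\Phi(ph)\|_{L^2}&\le\|U\|_{L^2}+3\sqrt2\,\|\mathbf Ah\|\\&\le\|\Phi(Zh)\|_{L^2}+8\|\mathbf Ah\|\le1.4\,\|\Phi(ph)\|_{L^2}+8\|\mathbf Ah\|.\end{aligned}$$

Since $1.4<\sqrt2$, it follows that

$$\gamma\sqrt{\varepsilon/(3\pi)}\,\|h\|\le\|\Phi(ph)\|_{L^2}\le600\,\|\mathbf Ah\|.$$

It remains to note that $\varepsilon\ge\min\{a_n/2,1/4000\}\,|\sin2\Omega|$. □

**Theorem 3.6.** *Let $d=1$, $\Omega\ne\pi/2$, and let $x^\dagger\in\ell^2(\mathbb Z)$ be $n$-regular. Then*

$$\|x-x^\dagger\|\le c_{n,\Omega}\|\mathbf A(x-x^\dagger)\|$$

*for every certified $x\in X$. In particular, whenever $\|y-\mathbf Ax^\dagger\|\le\delta$, every solution of (1.1) satisfies*

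$$\|x^\delta-x^\dagger\|\le2c_{n,\Omega}\,\delta.$$

*Proof.* Let $q$ certify $x$, and put $h:=x-x^\dagger$. If $h_k\ne0$ and $x_k^\dagger h_k\ge0$, then $x_k$ has the sign of $h_k$, and so $q_kh_k=|h_k|$. Hence $B\subset\{k:x^\dagger_kh_k<0\}$. Therefore $h$ is $n$-admissible, and Proposition 3.5 applies. □

*Remark* 3.7. The solution need not be sparse, or even summable. If it is summable, the minimizers $x_\alpha$ of $\|\mathbf Ax-y\|^2+\alpha\mathrm R(x)$ with $\alpha=\delta^2$ also converge linearly. Indeed, they are certified, and $\|\mathbf Ax_\alpha-y\|^2\le\delta^2(1+\mathrm R(x^\dagger))$. Thus the choice $\alpha=C\delta$ is essential in [7, Theorem 4.7].

## 4 Necessary Conditions

We first show that the range condition is necessary for the filters excluded from Section 3. The obstruction is the failure of the following property, which is related to the quotient properties of compressed sensing [14].

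*Condition* 4.1. There exists $M$ such that, for every $x\in\ell^1$, some $\mathrm R$-minimizing solution $z$ of $\mathbf Az=\mathbf Ax$ satisfies $\|z\|\le M\|\mathbf Ax\|$.

**Proposition 4.2.** *If Condition 4.1 fails, then for every $M>0$ there is $\rho_M<\infty$ such that $\rho(x^\dagger)>\rho_M$ implies $c(x^\dagger)\ge M$.*

*Proof.* Choose $z_0\in\ell^1$ such that $e:=\mathbf Az_0$ has norm one and all $\mathrm R$-minimizing solutions of $\mathbf Az=e$ have norm greater than $M$. There is $\beta_0>0$ such that, for $0<\beta\le\beta_0$, all minimizers of

$$\tfrac12\|\mathbf Az-e\|^2+\beta\,\mathrm R(z) \tag{4.1}$$

have norm greater than $M$. Otherwise a weak limit as $\beta\to0$ would be an $\mathrm R$-minimizing solution of norm at most $M$.

Suppose that $\rho(x^\dagger)>\rho_M:=1/\beta_0$ and $c(x^\dagger)<M$. Fix $\delta>0$ so small that the closed ball of radius $M\delta$ about $x^\dagger$ contains all solutions of (1.1) for this noise level, and $\rho>1/\beta_0$ on this ball. In particular, the ball does not contain $0$.

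Let $\tau_j$ be the translation by $j$ steps in the first coordinate, and let $x_j$ solve (1.1) for $y_j:=\mathbf Ax^\dagger+\delta\tau_je$. By (2.1),

$$y_j-\mathbf Ax_j=\delta\beta_jq_j,\qquad q_j\in Y\cap\partial\mathrm R(x_j),\qquad\beta_j=1/\|q_j\|<\beta_0.$$

Take $w\in\ell^1$ with $\|w-x^\dagger\|\le\delta/2$. Comparing $x_j$ with $w+\delta\tau_jz_0$ in the functional of Proposition 2.2 gives

$$\delta^2/2\le\delta^2/8+\delta\beta_j\bigl(\mathrm R(w)+\delta\,\mathrm R(z_0)\bigr).$$

Thus $\inf_j\beta_j>0$, and $(q_j)$ is bounded in $X$. Along a subsequence with $j\to\infty$,

$$\beta_j\to\beta\in(0,\beta_0],\qquad\tau_{-j}q_j\rightharpoonup q,\qquad\tau_{-j}(x_j-x^\dagger)/\delta\rightharpoonup z.$$

Here $\|z\|\le M$ and $e-\mathbf Az=\beta q$. Since $\tau_{-j}x^\dagger\rightharpoonup0$, the sequences $\tau_{-j}x_j/\delta$ converge entrywise to $z$, whence $q\in\partial\mathrm R(z)$. So $z$ minimizes (4.1), a contradiction. □

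**Lemma 4.3.** *Condition 4.1 fails for $d=1$ and $\Omega=\pi/2$.*

*Proof.* Let $\xi_k:=\cos(\pi k/2)+\sin(\pi k/2)\in\{\pm1\}$ and $K:=\{x\in X:\xi x\ge0\}$. We claim that

$$K\cap Y=K\cap\ker(\mathbf A)=\{0\}. \tag{4.2}$$

Multiplication by $(-1)^k$ exchanges $Y$ and $\ker(\mathbf A)$, whereas translations preserve them. Hence an element $x$ of either space satisfies $\sum_k(-1)^kx_kx_{k+m}=0$ for all $m$. For odd $m$, the number $(-1)^k\xi_k\xi_{k+m}$ is independent of $k$. If also $x\in K$, it follows that $\sum_k|x_kx_{k+m}|=0$ for all odd $m$. So $x$ is supported in one parity class, and multiplication by $(-1)^k$ maps it to $\pm x$. Therefore $x\in Y\cap\ker(\mathbf A)=\{0\}$.

By (4.2), the convex cone $\mathbf A(K\cap\ell^1)$ is dense in $Y$, since a separating functional would be a non-zero element of $K\cap Y$. Choose $x_j\in K\cap\ell^1$ with $\mathbf Ax_j\to-\mathbf A\phi_0$.

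Let $z_j$ be any $\mathrm R$-minimizing solution of $\mathbf Az=\mathbf Ax_j$. The continuous functions $\hat z_j$ and $\hat x_j$ agree at $\pm\pi/2$, so

$$\sum\xi z_j=\sum\xi x_j=\mathrm R(x_j)\ge\mathrm R(z_j).$$

Thus $z_j\in K$. Under Condition 4.1 we could choose $(z_j)$ bounded. A weak limit point $z\in K$ would then give $0\ne z+\phi_0\in K\cap\ker(\mathbf A)$, contradicting (4.2). □

**Lemma 4.4.** *Condition 4.1 fails for $d\ge2$.*

*Proof.* If $E$ is a cube, first replace the frequency coordinate $\omega_2$ by $\omega_2-\omega_1$. This unimodular change merely relabels $\mathbb Z^d$. Write $\omega=(t,\zeta)\in\mathbb R\times\mathbb R^{d-1}$ and $E_\zeta:=\{t:(t,\zeta)\in E\}$. Then $E_0=[-\Omega,\Omega]$ with $0<\Omega<\pi$.

There is $\nu\in\mathbb R^{d-1}$ such that

$$|t+\langle\nu,\zeta\rangle|\le\Omega\ \text{ on }E,\quad\text{with equality only for }\zeta\text{ in a null set.} \tag{4.3}$$

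For strictly convex $E$, use a supporting hyperplane at $(\Omega,0)$. For the cube, take $\nu=(\frac12,0,\dots,0)$.

In both cases $E_\zeta$ is empty for $\zeta\in2\pi\mathbb Z^{d-1}\setminus\{0\}$. Hence there is a ball $V\subset(-\pi,\pi)^{d-1}$ about $0$ such that, for $\zeta\in V$, the section of $E+2\pi\mathbb Z^d$ is $E_\zeta+2\pi\mathbb Z$, and $E_\zeta$ has positive length.

Fix a Schwartz function $\Psi\ge0$ on $\mathbb R^{d-1}$ with integral one and spectrum in $V$. For a sparse sequence $w$ on $\mathbb Z$, put $x_{j,l}:=w_j\Psi(l-j\nu)$, where $(j,l)\in\mathbb Z\times\mathbb Z^{d-1}$. Poisson summation gives, for $\zeta\in[-\pi,\pi]^{d-1}$,

$$\hat x(t,\zeta)=\hat w(t+\langle\nu,\zeta\rangle)\hat\Psi(\zeta),\qquad\mathrm R(x)=\mathrm R(w),\qquad\|x\|=\|\Psi\|_{L^2}\|w\|.$$

Consequently,

$$\|\mathbf Ax\|^2=\frac1{2\pi}\int_{-\Omega}^\Omega|\hat w(r)|^2m(r)\,dr,\qquad m(r):=(2\pi)^{1-d}\!\!\int_{\{\zeta:\,r-\langle\nu,\zeta\rangle\in E_\zeta\}}\!\!|\hat\Psi|^2\,d\zeta.$$

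The function $m$ is bounded. As $E$ is closed, (4.3) and dominated convergence show that $m(r)\to0$ as $r\to\pm\Omega$.

Given $\eta>0$, take a real unit vector in $\ell^2(\mathbb Z)$ with spectrum in $\{r\in[-\Omega,\Omega]:m(r)\le\eta\}$. Apply the one-dimensional residual method to these data with a small $\delta$. This yields a sparse $w$ with $\|w\|\ge1/2$ and $\|\mathbf Ax\|^2\le2\eta$, together with $q\in\partial\mathrm R(w)\subset\ell^2(\mathbb Z)$ whose spectrum lies in $[-\Omega,\Omega]$.

Let $z$ be any $\mathrm R$-minimizing solution of $\mathbf Az=\mathbf Ax$. By continuity, $\hat z=\hat x$ everywhere on $E$, in particular on $E_0\times\{0\}$. Hence

$$\sum_{j,l}q_jz_{j,l}=\langle q,w\rangle=\mathrm R(x)\ge\mathrm R(z).$$

Thus $z_{j,l}=0$ unless $|q_j|=1$, which holds for only finitely many $j$. For $\zeta\in V$, the function $(\hat z-\hat x)(\cdot,\zeta)$ is therefore a trigonometric polynomial vanishing on $E_\zeta$, and so it is zero. It follows that $\hat z=\hat x$ on the support of $\hat x$. Hence $\|z\|\ge\|x\|\ge\|\Psi\|_{L^2}/2$. Since $\eta$ was arbitrary, Condition 4.1 fails. □

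**Theorem 4.5.** *Let $d\ge2$, or let $d=1$ and $\Omega=\pi/2$. Then the residual method converges linearly at $x^\dagger\in X$ if and only if (1.2) holds. Moreover,*

$$\inf\{c(x^\dagger):|\operatorname{supp}x^\dagger|\ge s\}\to\infty\qquad\text{as }s\to\infty.$$

*Proof.* Combine Propositions 2.2 and 4.2 with Lemmas 4.3 and 4.4, and use $\rho(x^\dagger)^2\ge|\operatorname{supp}x^\dagger|$. □

We now return to $d=1$ and $\Omega\ne\pi/2$, and determine what replaces the range condition. For the rest of this section, assume that $x^\dagger\in X$ becomes $n$-regular after finitely many entries are set to zero. Write $S:=\operatorname{supp}x^\dagger$ and $\sigma:=\operatorname{sign}x^\dagger$.

*Condition* 4.6. Every non-zero $v\in\ker(\mathbf A)\cap\ell^1$ satisfies

$$\sum_{k\in S}\sigma_kv_k+\sum_{k\notin S}|v_k|>0.$$

For sparse solutions this is inequality (4.4) of [7].

Let $\mathcal C$ be the cone of all $h\in X$ for which some $q\in\mathcal Q$ satisfies $qh\ge\sigma h$ on $S$ and $qh=|h|$ off $S$. It contains $x-x^\dagger$ for every certified $x$. It is weakly sequentially closed, because $\mathcal Q$ is compact.

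Denote by $\pi_L$ the restriction to $\{|k|>L\}$. For $h\in\mathcal C$, we can have $q_kh_k\ne|h_k|$ only where $\sigma_kh_k<0$. Hence $\pi_Lh$ is $n$-admissible for all $L\ge L_0$, where $L_0$ depends only on $x^\dagger$.

**Lemma 4.7.** *Every bounded sequence $(h_j)\subset\mathcal C$ with $\mathbf Ah_j\to0$ has a norm convergent subsequence. Moreover, $\mathcal C\cap\ker(\mathbf A)\subset\ell^1$.*

*Proof.* We may assume that $h_j\rightharpoonup h\in\ker(\mathbf A)$. Since $I-\pi_L$ has finite rank, $\mathbf A\pi_Lh_j\to\mathbf A\pi_Lh$ in norm. Proposition 3.5 gives

$$\limsup_j\|h_j-h\|\le(c_{n,\Omega}+1)\|\pi_Lh\|.$$

The first claim follows by letting $L\to\infty$.

Now let $h\in\mathcal C\cap\ker(\mathbf A)$, fix $L\ge L_0$, and apply Lemma 3.4 to $\pi_Lh$. Put

$$U:=\Phi(Zh),\qquad P:=\Phi(p\,\pi_Lh)\ge0,\qquad H:=3\,\Phi|h-\pi_Lh|\in L^1(\mathbb R).$$

By (3.2) and (3.3), $|U|\le1.4P+H$ and $|\operatorname{Re}U-P|\le H$. Hence $|P+i\operatorname{Im}U|\le1.4P+2H$, and squaring gives $|\operatorname{Im}U|\le0.98P+3H$.

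Choose $\vartheta\in(\frac12,1)$ so close to $\frac12$ that $\mu:=\cos\frac{\vartheta\pi}2-0.98\sin\frac{\vartheta\pi}2>0$. For $r>0$, the function $W_r(t):=(1+it/r)^{-\vartheta}$ lies in $L^2$ and has spectrum in $(-\infty,0]$. Also $|W_r|\le1$ and $|\arg W_r|\le\vartheta\pi/2$. Therefore

$$0=\operatorname{Re}\int UW_r\ge\mu\int P\,|W_r|-4\int H.$$

Letting $r\to\infty$, we find $\gamma\,\mathrm R(\pi_Lh)\le\int P<\infty$. □

**Lemma 4.8.** *Let $\rho(x^\dagger)=\infty$ and $c(x^\dagger)<\infty$. For every $e\in Y$ there exist $z\in X$ and $q\in\mathcal Q$ with*

$$\mathbf Az=e,\qquad\|z\|\le c(x^\dagger)\|e\|,\qquad q=\sigma\text{ on }S,\qquad qz=|z|\text{ off }S.$$

*Proof.* We may assume $\|e\|=1$. Let $x^\delta$ solve (1.1) for $y=\mathbf Ax^\dagger+\delta e$, and put $z_\delta:=(x^\delta-x^\dagger)/\delta$. For small $\delta$, (2.1) reads $e-\mathbf Az_\delta=q_\delta/\|q_\delta\|$. As $x^\delta\to x^\dagger$, we have $\|q_\delta\|\ge\rho(x^\delta)\to\infty$, so the right hand side tends to zero entrywise. Any entrywise limit point of $(z_\delta,q_\delta)$ as $\delta\to0$ has the stated properties. □

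**Theorem 4.9.** *Let $d=1$, $\Omega\ne\pi/2$, and let $x^\dagger\in X$ be $n$-regular outside a finite set. The following are equivalent:*

(1) *$x^\dagger$ satisfies Condition 4.6.*

(2) *There is $C$ such that $\|x-x^\dagger\|\le C\|\mathbf A(x-x^\dagger)\|$ for all certified $x\in X$.*

(3) *The residual method converges linearly at $x^\dagger$.*

*Proof.* If Item 2 fails, there are unit vectors $h_j\in\mathcal C$ with $\mathbf Ah_j\to0$. Lemma 4.7 provides a unit vector $h\in\mathcal C\cap\ker(\mathbf A)\cap\ell^1$. By (2.2),

$$0=\sum_kq_kh_k\ge\sum_{k\in S}\sigma_kh_k+\sum_{k\notin S}|h_k|,$$

so Item 1 fails. Item 2 clearly implies Item 3.

Assume Item 3, and suppose that $v\ne0$ violates Condition 4.6. By (2.2), every $q\in\mathcal Q$ with $q=\sigma$ on $S$ then satisfies $qv=|v|$ off $S$. If $\rho(x^\dagger)<\infty$, we can take $q\in Y$. Then $v$ is sparse, which is impossible. Thus $\rho(x^\dagger)=\infty$.

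For $k\in\operatorname{supp}v\setminus S$, apply Lemma 4.8 with $e=-\operatorname{sign}(v_k)\mathbf A\phi_k$. Since $q_k=\operatorname{sign}v_k$, the sequence $z+\operatorname{sign}(v_k)\phi_k$ lies in $\mathcal C\cap\ker(\mathbf A)$. Its norm is at most $c(x^\dagger)+1$, and its $k$-th entry has modulus at least $1$. By the compactness in Lemma 4.7, there are only finitely many such $k$.

Hence $\operatorname{supp}v=B\cup J$, where $B$ is the support of an $n$-regular sequence and $J$ is finite. Fix $k\in\operatorname{supp}v$, take $G$ from Lemma 3.2 for $B\setminus\{k\}$, and put

$$f_l:=G_l\prod_{j\in J\setminus\{k\}}\sin\bigl(\theta(l-j)\bigr).$$

For small $\theta>0$, the sequence $f$ has spectrum in $E$, vanishes on $\operatorname{supp}v\setminus\{k\}$, and satisfies $f_k\neq0$. Applying (2.2) to multiples of its real and imaginary parts gives $f_kv_k=0$, a contradiction. □

## 5 Application to Super-Resolution

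We first record the extension of Wiener's inequality.

**Corollary 5.1.** *Condition 4.1 holds if and only if $d=1$ and $\Omega\neq\pi/2$. In this case every $\mathrm R$-minimizing solution $x\in\ell^1$ satisfies*

$$\|x\|\le C\,|\sin2\Omega|^{-1/2}\,\|\mathbf Ax\|$$

*with an absolute constant $C$.*

*Proof.* Necessity was shown in Lemmas 4.3 and 4.4. Conversely, the Hahn–Banach theorem gives a sequence $q$ with $|q|\le1$ and $qx=|x|$ that annihilates $\ker(\mathbf A)\cap\ell^1$. In particular, $q\in\mathcal Q$. The proof of Proposition 3.5 now applies with $h=x$, $p=q$, $Z=q_+$, $\gamma=1$ and $\varepsilon=|\sin2\Omega|/4000$. □

For $\Omega\le\pi/3$, the constant in Theorem 3.6 has order $\Omega^{-2n-1/2}$. This order is exact for the residual method.

**Proposition 5.2.** *For $d=1$, every $n$, and every $\Omega\ne\pi/2$, there is an $n$-regular $x^\dagger\in\ell^1$ with $c(x^\dagger)\ge\Omega^{-2n-1/2}$.*

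*Proof.* Let $h_k:=(-1)^k\binom{2n}k$ for $0\le k\le2n$, and $h_k:=0$ otherwise. Then $\|h\|\ge1$ and $|\hat h(\omega)|\le|\omega|^{2n}$, so $\|\mathbf Ah\|\le\Omega^{2n+1/2}$.

Let $x^\dagger\ge0$ be summable with support $S=\{1,3,\dots,2n-1\}\cup\{L,2L,\dots\}$. For large $L$ it is $n$-regular, and all non-negative sequences supported in $S\cup\{0,\dots,2n\}$ are $(2n+1)$-regular.

Take $z$ and $q$ from Lemma 4.8 with $e=\mathbf Ah$, and put $u:=\pi_S(|z|+|h|)$. Then $u+z$ is certified by $q$, while $u+h\ge0$ is $(2n+1)$-regular. Both have the same image under $\mathbf A$, so Theorem 3.6 gives $z=h$. Thus $c(x^\dagger)\ge\|h\|/\|\mathbf Ah\|$. □

### Finite Dimensional Results

Consider the model of [3, 11]. Here $\mathbf A_N$ projects $\ell^2(\mathbb Z/N\mathbb Z)$ onto the frequencies $2\pi l/N$ with $|l|\le f_c$. The super-resolution factor is $\mathrm{SRF}:=N/(2f_c+1)$.

**Proposition 5.3.** *Let $\mathrm{SRF}\ge3$, and let the periodic extension of $x^\dagger\in\mathbb R^N$ be $(n,\Delta_n\mathrm{SRF}/\pi)$-regular. If $y\in\operatorname{ran}(\mathbf A_N)$ and $\|y-\mathbf A_Nx^\dagger\|\le\delta$, then the residual method for $\mathbf A_N$ satisfies*

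$$\|x^\delta-x^\dagger\|\le C_n'\,\mathrm{SRF}^{\,2n+1/2}\,\delta,$$

*where $C_n'$ depends only on $n$.*

*Proof.* Put $\Omega:=\pi/\mathrm{SRF}$, which lies strictly between $2\pi f_c/N$ and $2\pi(f_c+1)/N$. As in (2.1), $x^\delta$ has a subgradient in $\operatorname{ran}(\mathbf A_N)$, whose periodic extension lies in $\mathcal Q$.

Let $h^{(m)}\in\ell^2(\mathbb Z)$ consist of $m$ consecutive periods of $h:=x^\delta-x^\dagger$. It is $n$-admissible by the proof of Theorem 3.6, and $\|h^{(m)}\|^2=m\|h\|^2$. The measures $|\widehat{h^{(m)}}|^2d\omega/(2\pi m)$ converge weakly to the discrete power spectrum of $h$, which has no mass at $\pm\Omega$. Thus $\|\mathbf Ah^{(m)}\|^2/m\to\|\mathbf A_Nh\|^2\le4\delta^2$. The assertion follows from Proposition 3.5. □

## Appendix: Proof of Lemma 3.2

We interpolate by translates of one kernel, as in [3], and multiply interpolants to treat clusters, as in [11]. The function $g$ below is an analogue of Halász's polynomials [8], which have a prescribed zero on the unit circle, constant term one, and maximum modulus close to one.

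**Lemma A.1.** *Let $0<\eta\le1/5$. There are $0<a<1<b$ and $D>0$ such that the following holds for every $D$-separated set $\Gamma\subset\mathbb R$.*

(1) *There is a continuous function $g$ vanishing on $\Gamma$, with $\operatorname{spec}(g-1)\subset[-b,-a]$ and*

$$\tfrac12\min\{1,\operatorname{dist}(t,\Gamma)\}\le|g(t)|\le1+\eta.$$

(2) *Every map $\Gamma\to\{0,1\}$ extends to a continuous function $\mathbb R\to[0,1]$ with spectrum in $[-3b,3b]$.*

*Proof.* We may assume that $\Gamma=\{t_j\}$ is non-empty. Put $\theta:=\eta/7$ and

$$f_0(t):=\frac1{1+it}=\int_0^\infty e^{-r}e^{-irt}\,dr.$$

Choose a smooth $\chi\ge0$ with integral one and support in some $[a,b]\subset(0,\infty)$, $a<1<b$, such that $\int_0^\infty(1+r)|\chi(r)-e^{-r}|\,dr\le\theta$. Then $f(t):=\int\chi(r)e^{-irt}dr$ is a Schwartz function with

$$f(0)=1,\qquad|f|\le1,\qquad|f'|\le2,\qquad|f-f_0|\le\theta,\qquad|f'-f_0'|\le\theta.$$

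Take $D$ so large that, for every $D$-separated set, $\sum_{j\ne l}(|f|+|f'|)(t-t_j)\le\theta$ whenever $t_l$ is a point of the set nearest to $t$. By a Neumann series, any values $w_j\in\{\pm1\}$ are interpolated on $\Gamma$ by

$$f_w:=\sum_jc_jf(\cdot-t_j),\qquad|c_j-w_j|\le2\theta.$$

This function has spectrum in $[-b,-a]$, and $|f_w|\le2$.

For Item 1, take $w\equiv1$ and $g:=1-f_w$. On the interval of points nearest to $t_l$, the difference $g(t)-(1-f_0(t-t_l))$ is bounded by $5\theta$ and its derivative by $7\theta$. It vanishes at $t_l$, so its modulus is at most $\eta\min\{1,|t-t_l|\}$. The claim follows, because

$$2^{-1/2}\min\{1,|t|\}\le|1-f_0(t)|\le1.$$

For Item 2, encode the prescribed values $1$ and $0$ by $w_j=1$ and $w_j=-1$. With $\varphi:=\operatorname{Re}f_w$, take $\frac12+\frac14(3\varphi-\varphi^3)$. This function has values in $[0,1]$, since $|\varphi|\le2$. □

*Proof of Lemma 3.2.* Choose $\eta>0$ with $(1+\eta)^{2n}\le1.02$, and set

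$$\lambda:=\frac{\Omega}{12n^2b}<1,\qquad\Delta_n:=12n^2bD,\qquad a_n:=\frac{\min\{a,1/2\}}{12n^2b}.$$

Taking every $n$-th point splits $B$ into sets $B_1,\dots,B_n$ such that each $\lambda B_i$ is $D$-separated. Let $g_i$ be the corresponding functions from Lemma A.1, and put $G_k:=\prod_ig_i(\lambda k)$. Then $\operatorname{spec}(G-1)\subset[-nb\lambda,-a\lambda]$ and $|G|^2\le1.02$. Also $G=0$ on $B$, and $|G|\ge(\lambda/2)^n$ off $B$.

Let $B_i^\pm$ be the part of $B_i$ on which $\pm u>0$. By regularity, each set $\lambda(B_i^+\cup B_j^-)$ is $D$-separated. Lemma A.1 gives sequences $0\le u_{ij}\le1$ with spectrum in $[-3b\lambda,3b\lambda]$ that equal $1$ on $B_i^+$ and $0$ on $B_j^-$. The sequence

$$q_0:=1-2\prod_{i=1}^n\Bigl(1-\prod_{j=1}^nu_{ij}\Bigr)$$

is bounded by $1$ and equals $\operatorname{sign}u$ on $B$. Its spectrum lies in $[-3n^2b\lambda,3n^2b\lambda]=[-\Omega/4,\Omega/4]$. □
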